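# How Improper Must an Efficient Gambler Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the gambling problem, a learner predicts the winners of two-player games and competes with the best ranking of the players. Kanade and Steinke (2011) showed that agnostic learning is NP-hard here if the output must be a ranking. With unrestricted output it is easy. We locate the boundary, measuring a predictor by the VC dimension of its table of predictions. Suppose a ranking with $Q$ tiers errs on a small constant fraction of the games. For all constants $Q$ and $d$, the best advantage over a coin toss that can be guaranteed in polynomial time with VC dimension $d$ is $\Theta(\min\{1,\sqrt d/\log Q\})$, unless $\mathsf{NP}=\mathsf{RP}$. The hardness proof uses the recent Unique Games Theorem.

We prove a corresponding result for every model in which the outcome is determined by the players' hidden types, drawn from a fixed finite set. An approximate factorization norm replaces $\log Q$, and the two bounds hold at noise rates that differ by a constant factor.

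## 1 Introduction

A gambler watches a sequence of games among $n$ players and bets on the winner of each. She wants to do nearly as well as the best ranking of the players in hindsight. This is the *gambling problem* of Abernethy [Abe10]. It is the sleeping experts problem with two actions awake in each round.

Kanade and Steinke [KS11] identified its batch version with agnostic learning of the class $\mathsf{HHS}_2$ of halfspaces over the vectors $e_i-e_j$. Their Proposition 11 shows that an efficient agnostic learner cannot be *proper*, that is, cannot always output a ranking, unless $\mathsf{NP}=\mathsf{RP}$. They also observed that a learner may simply memorize a prediction for each pair of players.

Many natural predictors lie between these extremes. One can take a vote among several rankings. One can also assign each player a short vector, and compare two vectors with a bilinear form or a small neural network. We ask how far the hardness of proper learning extends to such predictors.

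A *predictor* is a matrix $H\in\{\pm1\}^{n\times n}$, where $H(i,j)=1$ is a bet that $i$ beats $j$. We measure it by the VC dimension of its set of columns. A ranking has VC dimension 1, and each model above has VC dimension bounded independently of $n$. The *advantage* of a predictor is its probability of being right minus its probability of being wrong. A *$Q$-tier ranking* sorts the players into $Q$ ordered groups. Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all fixed $Q\ge2$, $d\ge1$ and $0<\nu\le1/100$. The input is a distribution over games and outcomes on which some $Q$-tier ranking has error at most $\nu$.*

1. *A randomized polynomial-time algorithm outputs a predictor of VC dimension at most $d$ with expected advantage at least $c\min\{1,\sqrt d/\log Q\}$.*
2. *Unless $\mathsf{NP}=\mathsf{RP}$, no such algorithm guarantees expected advantage $C\nu^{-2}\sqrt d/\log Q$.*

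Thus constant advantage requires dimension $\Theta(\log^2Q)$, although a nearly perfect predictor of dimension 1 exists. Taking $Q$ large shows that no fixed dimension lets an efficient learner predict 51% of the games whenever some ranking predicts 99%.

The hardness proof starts from the Unique Games Theorem [Ope26], a recent preprint proving Khot's conjecture [Kho02]. A reader who prefers not to rely on it may read all our hardness results as conditional on that conjecture.

**Our contributions:** Theorem 1 follows from a more general result. Suppose each player has a hidden type in $[Q]$, and a fixed matrix $F$, the *pattern*, says which type beats which. An assignment of types is an *$F$-model*. The relevant parameter is the approximate factorization norm $\gamma_2^\alpha(F)$, defined in Section 2.1.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every fixed pattern $F$, $\alpha\ge2$ and $d\ge1$. Put $\Gamma=\gamma_2^\alpha(F)$.*

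1. *If some $F$-model has error at most $1/(100\alpha)$, a randomized polynomial-time algorithm outputs a predictor of VC dimension at most $d$ with expected advantage at least $c\min\{1,\sqrt d/\Gamma\}$.*
2. *If the promised error is $7/\alpha$, no such algorithm guarantees expected advantage $C\alpha^2\sqrt d/\Gamma$, unless $\mathsf{NP}=\mathsf{RP}$.*

The algorithms use standard rounding. Our contribution is the matching hardness, which assumes nothing about the form or description length of the predictor. Its main ingredient is Lemma 10: a relation of bounded VC dimension that is rare on independent strings is also rare on noisy correlated strings. This lets us replace a predictor by a submatrix of bounded size. A Gaussian argument then gives a bound that depends on the VC dimension of the submatrix and not on its size.

**Related Work:** The strongest previous form of [KS11, Proposition 11] that we know is due to Guruswami, Manokaran and Raghavendra [GMR08]. They showed that it is Unique-Games-hard to find a *ranking* with constant advantage, even if a nearly perfect one exists. Their proof discretizes a ranking by cutting it into intervals, a step that is unavailable for general predictors. Charikar, Makarychev and Makarychev [CMM07] find a ranking whose advantage is within a factor $O(\log n)$ of the best.

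Hazan, Kale and Shalev-Shwartz [HKS12] gave an efficient improper gambler with regret $O(\sqrt{nT\log^3n})$ over $T$ rounds. Kleinberg et al. [KNMS08] proved hardness for sleeping experts algorithms that choose a ranking before seeing the awake set. Proposition 16 extends this to algorithms that choose any predictor of bounded VC dimension.

Hardness for enlarged hypothesis classes is known for other learning problems [KhS11, FGRW12], and for matrix completion with a relaxed rank bound [HMRW14, CH25]. Those results prescribe an algebraic form for the output.

Our reduction follows the template of [KKMO07, GMR08]. The norm $\gamma_2^\alpha$ and its duality come from Linial and Shraibman [LS09]. Lemma 12 adapts the reduction from indexing to gap Hamming distance [JKS08], together with the link between one-way communication and VC dimension [KNR99].

**Organization.** Section 2 gives definitions and the results we cite. Section 3 states the algorithms, and Section 4 contains the reduction. Section 5 applies both to gambling. The appendices contain the rounding and duality arguments.

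## 2 Setting and Notation

Logarithms are base 2. An *instance* is a distribution $D$ on triples $(i,j,y)$, where $i\ne j$ are players and $y\in\{\pm1\}$ is $1$ when $i$ wins. It is given by a list of rational weights. For a matrix $H$ with entries in $[-1,1]$, define
$$\mathrm{adv}_D(H)=\mathbb E_D[yH(i,j)],\qquad \mathrm{err}_D(H)=\tfrac12\big(1-\mathrm{adv}_D(H)\big).$$
An entry $0$ therefore counts as a coin toss.

We identify a column of a sign matrix with the set of rows where it is $1$. Then $\mathrm{VC}(H)$ is the VC dimension of the family of columns. If $H(i,j)=\operatorname{sgn}\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^d$, we say that $H$ has *sign-rank* at most $d$. This implies $\mathrm{VC}(H)\le d$.

### 2.1 Patterns

A *pattern* is a nonzero matrix $F\in\{-1,0,1\}^{Q\times Q}$. An *$F$-model* is a matrix $(F(w_i,w_j))_{i,j}$ with $w\in[Q]^n$. The $Q$-tier rankings are the models of $\mathrm{GT}_Q(a,b)=\operatorname{sgn}(a-b)$.

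**Definition 3.** *For a real matrix $M$, let $\gamma_2(M)$ be the least $\Gamma$ such that $M(a,b)=\langle u_a,v_b\rangle$ for vectors with $\|u_a\|^2,\|v_b\|^2\le\Gamma$. For $\alpha\ge1$, let $\gamma_2^\alpha(F)$ be the minimum of $\gamma_2(M)$ subject to*
$$|M(a,b)|\le\alpha\ \text{ for all }a,b,\qquad F(a,b)M(a,b)\ge1\ \text{ whenever }F(a,b)\ne0.\tag{1}$$

The function $\gamma_2$ is a norm, and $1\le\gamma_2^\alpha(F)\le\gamma_2(F)$.

### 2.2 Known Results

Let $\mathcal C$ be a family of subsets of a finite probability space. The distance between two sets is the measure of their symmetric difference. An *$r$-cover* is a family containing a set within distance $r$ of each member of $\mathcal C$.

**Fact 4.** *Suppose $\mathcal C$ has VC dimension at most $d$, where $d\ge1$.*

- (a) *[Hau95] For $0<r\le1$, $\mathcal C$ contains an $r$-cover of size at most $(30/r)^d$.*
- (b) *[HW87] For $\tau>0$, some set of points, of size bounded in terms of $d$ and $\tau$ only, meets every member of $\mathcal C$ of measure greater than $\tau$.*
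- (c) *The symmetric differences of members of $\mathcal C$ have VC dimension at most $10d$, by the Sauer–Shelah lemma. The dual family has VC dimension less than $2^{d+1}$ [Ass83].*
- (d) *[Ver18, §8.3] View the members of $\mathcal C$ as $\pm1$-valued functions. For any points $a_1,\dots,a_k$ and independent uniform signs $\sigma_i$,*
$$\mathbb E\max_{h\in\mathcal C}\frac1k\sum_i\sigma_ih(a_i)\le C_0\sqrt{d/k},$$
*where $C_0$ is an absolute constant.*

Let $(\Omega,p)$ be a finite probability space with full support, and let $h:\Omega^R\to\mathbb R$. The noise operator $N_\rho$ averages $h$ after independently keeping each coordinate with probability $\rho$ and resampling it otherwise. The influence of coordinate $k$ is $\mathrm{Inf}_k(h)=\mathbb E\operatorname{Var}_{x_k}h$. Its square root is a seminorm bounded by $\|h\|_2$. If $|h|\le1$, then
$$\sum_k\mathrm{Inf}_k(N_\rho h)\le\max_j j\rho^{2j}\le\frac1{1-\rho}.\tag{2}$$

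Let $\phi:\Omega\to\mathbb R^{|\Omega|-1}$ list an orthonormal basis of the mean-zero functions. There is a unique polynomial $\tilde h$, affine in each of $R$ blocks of variables, with $h(x)=\tilde h(\phi(x_1),\dots,\phi(x_R))$. Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

**Fact 5.**

- (a) *(Hypercontractivity [O'D14, Ch. 10].) Let $\lambda$ be the least atom of $p$. If $s>2$ and $0\le\theta\le\sqrt{\lambda/s}$, then $\|N_\theta h\|_s\le\|h\|_2$.*
- (b) *(Invariance [MOO10, Theorem 3.20].) For every $p$, $0<\rho<1$ and $\beta>0$, there is $\iota>0$, independent of $R$, with the following property. If $h:\Omega^R\to[0,1]$ and $\max_k\mathrm{Inf}_k(N_\rho h)\le\iota$, then $\mathbb E\big[(\widetilde{N_\rho h}(X)^-)^2\big]\le\beta$ for a standard Gaussian vector $X$.*

A *unique game* is a bipartite graph $(U,V,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\ell(v)=\pi_e(\ell(u))$. The *value* is the largest fraction of edges satisfied by a labeling.

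**Theorem 6** ([Ope26, Theorem 1.1]). *For every $\kappa\in(0,1/2)$ there are $R$ and a polynomial-time reduction from 3SAT to unique games over $[R]$ such that satisfiable formulas give value at least $1-\kappa$, and unsatisfiable formulas give value at most $\kappa$.*

## 3 Agnostic Learning in Low Dimension

The algorithms solve a semidefinite program and round it by random hyperplanes [GW95] or by a random projection [AV06]. The proofs are in Appendix A.

**Proposition 7.** *There are randomized algorithms with the following guarantees. Each is given $D$ and a number $\Gamma$, and does not need to know $F$.*

1. *Suppose $\alpha\ge1$, $\Gamma\ge\gamma_2^\alpha(F)$, and some $F$-model has error at most $1/(100\alpha)$. Given $d\ge1$, the first algorithm outputs a predictor of sign-rank at most $d$ with expected advantage $\Omega(\min\{1,\sqrt d/\Gamma\})$.*
2. *Suppose $\Gamma\ge\gamma_2(F)$. Given $\epsilon\in(0,1)$, the second outputs a predictor of sign-rank $O(\Gamma^2/\epsilon^2)$ whose expected error exceeds that of the best $F$-model by at most $\epsilon$.*

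*The running times are polynomial in the input length, $\Gamma$, $d$ and $1/\epsilon$.*

Part 1 gives the first half of Theorem 2. Its predictor stores at most $d$ bits per player and compares a Hamming distance with a threshold.

## 4 Hardness for Bounded VC Dimension

**Proposition 8.** *There is an absolute constant $C_1$ with the following property. For every pattern $F$, $\alpha\ge2$ and $d\ge1$, there is a polynomial-time reduction from 3SAT to instances $D$ such that:*

- *if the formula is satisfiable, some $F$-model has error at most $7/\alpha$;*
- *otherwise, every predictor $H$ with $\mathrm{VC}(H)\le d$ has $\mathrm{adv}_D(H)\le C_1\alpha^2\sqrt d/\gamma_2^\alpha(F)$.*

This implies the second half of Theorem 2. Let $s$ be the bound in the second case, and suppose an algorithm guarantees expected advantage $2s$. Run it on $D$, and accept if its output has VC dimension at most $d$ and advantage greater than $s$. For fixed $d$, both conditions can be checked in polynomial time. We never accept an unsatisfiable formula, and we accept a satisfiable one with probability at least the constant $s$.

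For the rest of the section, put
$$\Gamma=\gamma_2^\alpha(F),\qquad\eta=1/\alpha,\qquad\rho=1-\eta,\qquad\delta=2\alpha/\Gamma.$$
We may assume $\Gamma\ge6\alpha^2$. Otherwise the second case is vacuous for $C_1\ge6$, and a single game serves as $D$. In particular, $\delta\le\eta$.

We need two distributions on pairs of types that $F$ distinguishes well and that product tests distinguish poorly. Appendix B obtains them by duality.

**Lemma 9.** *There are distributions $\mu_+,\mu_-$ on $[Q]^2$, with a common first marginal $p$ and a common second marginal $q$, such that:*

- (a) *for uniform $y\in\{\pm1\}$ and $(a,b)\sim\mu_y$, we have $\Pr[F(a,b)\ne y]\le3\eta$;*
- (b) *for all $f,g:[Q]\to\mathbb R$,*
$$\big|\mathbb E_{\mu_+}[f(a)g(b)]-\mathbb E_{\mu_-}[f(a)g(b)]\big|\le2\delta\|f\|_{L^2(p)}\|g\|_{L^2(q)}.$$

Let $\Omega$ and $\Omega'$ be the supports of $p$ and $q$. For a distribution $\mu$ with these marginals, write
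$$\mu^{(\theta)}=\theta\mu+(1-\theta)\,p\otimes q.$$

Given a unique game, create two disjoint sets of players: the *home* players $V\times\Omega^R$ and the *away* players $V\times\Omega'^R$. For an edge $e=(u,v)$ and a string $x$, let $[e,x]$ be the player $(v,x')$ with $x'_{\pi_e(k)}=x_k$ for all $k$. Figure 1 defines the instance.

> **Reduction.** To sample from $D$:
> 1. Choose $u\in U$ with probability proportional to its degree.
> 2. Choose independent uniform edges $e,e'$ at $u$, and a uniform sign $y$.
> 3. For each $k\in[R]$, independently draw $(x_k,z_k)\sim\mu_y^{(\rho^3)}$.
> 4. Output the home player $[e,x]$, the away player $[e',z]$ and the outcome $y$.

*Figure 1: The instance built from a unique game.*

Proposition 8 follows from the next five lemmas.

### 4.1 Reducing a Predictor to Bounded Size

Let $\mathcal E$ be a finite probability space, and put $\mathcal X=\mathcal E\times\Omega^R$ and $\mathcal Z=\mathcal E\times\Omega'^R$. Fix a distribution $\mu$ with marginals $p,q$. Let $P_\theta$ be the law of $((e,x),(e',z))$ when $e,e'\sim\mathcal E$ and the pairs $(x_k,z_k)\sim\mu^{(\theta)}$ are all independent.

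**Lemma 10.** *For every $\theta\in[0,1)$, $d\ge1$ and $\xi>0$, there is $\tau=\tau(p,\theta,d,\xi)>0$ with the following property. If the columns of $B\subseteq\mathcal X\times\mathcal Z$ have VC dimension at most $d$ and $P_0(B)\le\tau$, then $P_\theta(B)\le\xi$.*

The VC assumption is needed. For large $R$, a test on the empirical distribution of the pairs $(x_k,z_k)$ can distinguish $P_\theta$ from $P_0$ almost perfectly.

*Proof.* **Weak correlation.** Let $\lambda$ be the least atom of $p$. First suppose that $\mathcal E$ is a single point and $\theta\le\theta_*:=\sqrt{\lambda/(4d)}$. We show that, for every $R$,
$$P_\theta(B)\le20\,P_0(B)^{1/5}.\tag{3}$$

Define $(\mathsf Th)(z)=\mathbb E_{P_\theta}[h(x)\mid z]$. This equals $\mathbb E_{P_1}[N_\theta h(x)\mid z]$. Jensen's inequality and Fact 5(a) therefore give
$$\|\mathsf Th\|_{4d}\le\|N_\theta h\|_{4d}\le\|h\|_2.\tag{4}$$
If $B_z$ is the column of $B$ at $z$, then $P_\theta(B)=\mathbb E_z[(\mathsf T1_{B_z})(z)]$.

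Put $t=P_0(B)$. If $t=0$, then $B$ is empty, so assume $t>0$. Set $r_j=2^{-j}t^{4/5}$. By Markov's inequality, the probability over $z$ that $B_z$ has measure greater than $r_0$ is at most $t^{1/5}$. Let $\mathcal A$ be the family of the remaining columns.

Let $\mathcal N_0=\{\emptyset\}$, and for $j\ge1$ let $\mathcal N_j\subseteq\mathcal A$ be an $r_j$-cover from Fact 4(a). Each $A\in\mathcal N_j$ has a parent $A'\in\mathcal N_{j-1}$ within distance $2r_j$. The space is finite, so $\mathcal N_j=\mathcal A$ for large $j$. Following parents gives
$$\max_{A\in\mathcal A}\mathsf T1_A\le\sum_{j\ge1}\max_{A\in\mathcal N_j}|\mathsf T(1_A-1_{A'})|.$$
The expected maximum of $m$ random variables is at most $m^{1/(4d)}$ times their largest $L^{4d}$ norm. By (4), the expectation of the right side is at most
$$\sum_{j\ge1}(30/r_j)^{1/4}(2r_j)^{1/2}\le19\,t^{1/5}.$$
Adding the contribution of the large columns proves (3).

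**General correlation.** Choose $J$ so that $\vartheta=1-(1-\theta)^{1/J}\le\theta_*$, and put $\theta_j=1-(1-\vartheta)^j$. Thus $\theta_0=0$ and $\theta_J=\theta$.

Consider a sampling procedure with two stages. First draw $e,e'$ and a set $I$ that contains each coordinate independently with probability $\theta_j$, and draw the pairs on $I$ from $\mu$. Then draw the remaining pairs. Using $p\otimes q$ in the second stage produces $P_{\theta_j}$, and using $\mu^{(\vartheta)}$ produces $P_{\theta_{j+1}}$.

Fixing the first stage restricts $B$ to a submatrix, whose VC dimension is still at most $d$. Apply (3) to this submatrix and average, using the concavity of $t^{1/5}$. We obtain
$$P_{\theta_{j+1}}(B)\le20\,P_{\theta_j}(B)^{1/5}.$$
Hence $P_\theta(B)\le20^{5/4}P_0(B)^{5^{-J}}$. Since $J$ depends only on $p,\theta,d$, the lemma follows. □

**Lemma 11.** *For every $\xi>0$ there is $K=K(p,\rho,d,\xi)$ with the following property. Let $H$ be a sign matrix on $\mathcal X\times\mathcal Z$ with $\mathrm{VC}(H)\le d$. There are partitions of its rows and of its columns, each into at most $K$ cells, and a sign matrix $M$ indexed by the cells, such that:*

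- (a) *$\mathrm{VC}(M)\le d$;*
- (b) *for both $\mu=\mu_+$ and $\mu=\mu_-$, an entry of $H$ drawn from $P_{\rho^3}$ differs from the entry of $M$ for its cells with probability at most $\xi$;*
- (c) *each row cell is the set of rows with prescribed entries in at most $K$ columns, and each column cell is the set of columns with prescribed entries in at most $K$ rows.*

*Proof.* Take $\tau=\tau(p,\rho^3,10d,\xi)$ from Lemma 10. By Fact 4(b,c), there is a set $Y$ of at most $k=k(d,\tau)$ rows such that any two columns agreeing on $Y$ are within distance $\tau$.

Partition the columns by their entries on $Y$, and choose a representative column from each cell. Partition the rows by their entries in these representatives. Then (c) and the size bounds hold with $K=2^{2^k}$.

Let $M(a,b)$ be the common entry of the rows of cell $a$ in the representative of cell $b$. This is a submatrix of $H$, which proves (a).

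Let $B$ be the set of entries at which $H$ and $M$ disagree. Each column of $B$ is the symmetric difference of a column of $H$ and its representative. So $B$ has VC dimension at most $10d$, and $P_0(B)\le\tau$. Lemma 10 gives (b). □

### 4.2 A Gaussian Bound

The next bound does not depend on the size of $M$. This is why the very large constant $K$ does not appear in our theorems. Matrix norms here are operator norms.

**Lemma 12.** *Let $S,A$ be real matrices of the same shape, with $\|S\|\le1-\eta$ and $\|A\|\le\delta$. Let $y$ be a uniform sign. Given $y$, let $X,Z$ be jointly Gaussian vectors, each standard, with cross-covariance $S+yA$. Let $M$ be a finite sign matrix with $\mathrm{VC}(M)\le d$. If $f$ and $g$ are measurable maps whose values are probability vectors on its rows and columns respectively, then*
$$\mathbb E\big[y\,f(X)^{\mathsf T}Mg(Z)\big]\le C_0\sqrt{2d}\,\delta/\eta.$$

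*Proof.* Let $k=\lfloor\eta^2/\delta^2\rfloor$. Since $\delta\le\eta$, we have $k\ge\eta^2/(2\delta^2)$. Take independent standard Gaussian vectors $G_0,\dots,G_k$ and independent uniform signs $\sigma_1,\dots,\sigma_k$. Define
$$X_i=\sqrt{1-\eta}\,G_0+\sqrt\eta\,G_i,\qquad Z=\frac{S^{\mathsf T}G_0}{\sqrt{1-\eta}}+\sum_{i=1}^k\frac{\sigma_iA^{\mathsf T}G_i}{\sqrt\eta}+G'.$$
Here $G'$ is an independent centered Gaussian vector with covariance
$$I-\frac{S^{\mathsf T}S}{1-\eta}-\frac{kA^{\mathsf T}A}{\eta}.$$
This matrix is positive semidefinite, because the two subtracted terms have norms at most $1-\eta$ and $\eta$.

Given $\sigma$, the vectors $X_i$ and $Z$ are standard, with cross-covariance $S+\sigma_iA$. So each triple $(\sigma_i,X_i,Z)$ has the law of $(y,X,Z)$.

Using fresh randomness, draw rows $a_i\sim f(X_i)$ and a column $b\sim g(Z)$. The tuple $(a_1,\dots,a_k)$ is independent of $\sigma$. By Fact 4(d), the expectation in the lemma equals
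$$\mathbb E\,\frac1k\sum_i\sigma_iM(a_i,b)\le\mathbb E\max_{b'}\frac1k\sum_i\sigma_iM(a_i,b')\le C_0\sqrt{d/k}.\qquad\square$$

### 4.3 Analysis of the Reduction

Put $\xi=1/\Gamma$ and take $K$ from Lemma 11. Take $\iota\in(0,1)$ small enough for Fact 5(b) to hold for both $p$ and $q$, with $\beta=\xi^2/(4K^2)$. None of these constants depends on $R$.

Fix a predictor $H$ with $\mathrm{VC}(H)\le d$. For $u\in U$, let $\mathcal E$ be the uniform distribution on the edges at $u$, and define
$$H_u\big((e,x),(e',z)\big)=H([e,x],[e',z]).$$
Its VC dimension is at most $d$. Apply Lemma 11 to obtain cells and a matrix $M$, and set
$$f_a(x)=\Pr_e[(e,x)\in a],\qquad g_b(z)=\Pr_{e'}[(e',z)\in b]$$
for row cells $a$ and column cells $b$. Call $u$ *quiet* if all influences of all the functions $N_\rho f_a$ and $N_\rho g_b$ are at most $\iota$.

**Lemma 13.** *Conditioned on a quiet vertex $u$, the advantage of $H$ is at most $C_0\sqrt{2d}\,\delta/\eta+5\xi$.*

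*Proof.* Given $u$, the edges $e,e'$ are independent of each other and of $(y,x,z)$. By Lemma 11(b), the conditional advantage is at most
$$\mathbb E[y\,f(x)^{\mathsf T}Mg(z)]+2\xi.$$

Let $\phi,\psi$ list orthonormal bases of the mean-zero functions on $\Omega,\Omega'$, and put $L_y=\mathbb E_{\mu_y}[\phi\psi^{\mathsf T}]$. Cauchy–Schwarz gives $\|L_y\|\le1$, and Lemma 9(b) gives $\|L_+-L_-\|\le2\delta$.

Given $y$, let $(X,Z)$ consist of $R$ independent jointly Gaussian pairs of standard blocks, each pair having cross-covariance $\rho L_y$. This meets the hypotheses of Lemma 12, with
$$S=I_R\otimes\tfrac\rho2(L_++L_-),\qquad A=I_R\otimes\tfrac\rho2(L_+-L_-).$$
Define random vectors $\mathbf f=(\widetilde{N_\rho f_a}(X))_a$ and $\mathbf g=(\widetilde{N_\rho g_b}(Z))_b$. Then
$$\mathbb E[f_a(x)g_b(z)\mid y]=\mathbb E[\mathbf f_a\mathbf g_b\mid y].\tag{5}$$
To check this, expand both functions into monomials. Two monomials that use different sets of blocks contribute zero on both sides. Two that use the same set contribute one entry of $\rho^3L_y$ per block on both sides. On the right, each noise operator supplies one factor $\rho$ and the covariance supplies the third.

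The entries of $\mathbf f$ sum to 1, since $\sum_af_a=1$. Thus $\bar{\mathbf f}=\mathbf f^+/\|\mathbf f^+\|_1$ is a probability vector, and
$$\Delta:=\|\mathbf f-\bar{\mathbf f}\|_1=2\|\mathbf f^-\|_1.$$
Fact 5(b) and Cauchy–Schwarz give $\mathbb E\Delta^2\le4K^2\beta=\xi^2$. Define $\bar{\mathbf g}$ and $\Delta'$ in the same way. Since the entries of $M$ are signs,
$$\mathbb E\big|\mathbf f^{\mathsf T}M\mathbf g-\bar{\mathbf f}^{\mathsf T}M\bar{\mathbf g}\big|\le\mathbb E[\Delta+\Delta'+\Delta\Delta']\le3\xi.$$
Combine this with (5), and apply Lemma 12 to $\bar{\mathbf f}$ and $\bar{\mathbf g}$. □

It remains to extract a labeling from the vertices that are not quiet. The cells depend on $u$, whereas the label of $v\in V$ must not. A second use of the VC bound resolves this.

**Lemma 14.** *There is $\Lambda=\Lambda(d,K,\iota,\eta)$ with the following property. If $u$ fails to be quiet with probability at least $\xi$, the unique game has value at least $\xi\iota/(2\Lambda)$.*

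*Proof.* For $v\in V$, let $\mathcal B_v$ consist of all sets
$$\{x\in\Omega^R:\ H((v,x),j_s)=b_s\text{ for }s=1,\dots,m\},$$
where $m\le K$, the $j_s$ are arbitrary away players, and the $b_s$ are signs. Define a family $\mathcal B'_v$ of subsets of $\Omega'^R$ by exchanging home and away.

Each set in these families is an intersection of at most $K$ restricted columns or rows, or their complements. Approximate each of them within distance $r/K$, using Fact 4(a,c). This shows that each family has an $r$-cover of size at most
$$\big(1+2(30K/r)^{2^{d+1}}\big)^K.$$
Let $N$ be this bound for $r=\iota/8$.

Define
$$\mathrm{List}(v)=\{k:\ \mathrm{Inf}_k(N_\rho1_B)\ge\iota/2\text{ for some }B\in\mathcal B_v\cup\mathcal B'_v\}.$$
If $B$ witnesses that $k$ is on the list, and $B_0$ is within distance $\iota/8$ of $B$, then
$$\sqrt{\mathrm{Inf}_k(N_\rho1_{B_0})}\ge\sqrt{\iota/2}-\sqrt{\iota/8}=\sqrt{\iota/8}.$$
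By (2), each member of a cover accounts for at most $8/(\iota\eta)$ labels. So $|\mathrm{List}(v)|\le\Lambda:=16N/(\iota\eta)$.

Suppose $u$ is not quiet, say $\mathrm{Inf}_k(N_\rho f_a)>\iota$. The case of a column cell is symmetric. Give $u$ the label $k$. For $e=(u,v)$, let $B_e$ be the set of strings of the players $[e,x]$ with $(e,x)\in a$. Lemma 11(c) shows that $B_e\in\mathcal B_v$. By convexity of influence,
$$\iota<\mathbb E_e\,\mathrm{Inf}_{\pi_e(k)}(N_\rho1_{B_e}).$$
These influences are at most 1. Hence $\pi_e(k)\in\mathrm{List}(v)$ for at least an $\iota/2$ fraction of the edges at $u$.

Give each $v$ with a nonempty list a uniform label from it, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\xi\iota/(2\Lambda)$. □

*Proof of Proposition 8.* Apply Theorem 6 with $\kappa<\min\{\eta/4,\ \xi\iota/(2\Lambda)\}$. This fixes $R$. The instance of Figure 1 has polynomially many players and games.

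Suppose the formula is satisfiable, and let $\ell$ be a labeling of value at least $1-\kappa$. Give each player $(v,x)$ the type $x_{\ell(v)}$. Each of $e,e'$ is a uniform edge, so both are satisfied with probability at least $1-2\kappa$. In that case the two types are $(x_{\ell(u)},z_{\ell(u)})\sim\mu_y^{(\rho^3)}$. By Lemma 9(a), the error is at most
$$2\kappa+(1-\rho^3)+3\eta\le6.5\,\eta.$$

Suppose the formula is unsatisfiable, and let $\mathrm{VC}(H)\le d$. By Lemma 14, $u$ is quiet with probability greater than $1-\xi$. Lemma 13 gives
$$\mathrm{adv}_D(H)\le C_0\sqrt{2d}\,\delta/\eta+6\xi=\frac{2\sqrt2\,C_0\alpha^2\sqrt d+6}{\Gamma}.$$

Finally, the law of $(y,x,z)$ is a fixed finite distribution. Replace it by a rational one within total variation distance $\xi\le\eta/2$, so that $D$ can be written down in polynomial time. Errors change by at most $\xi$ and advantages by at most $2\xi$. The proposition holds with $C_1=2\sqrt2\,C_0+8$. □

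## 5 Gambling Problem

To specialize to rankings, we need the factorization norm of $\mathrm{GT}_Q$. Its order of magnitude is known (see [FSSS03], and the related decomposition in [HKS12]). We include the short proof.

**Lemma 15.** *For $Q\ge2$ and $\alpha\ge1$,*
$$\tfrac1\pi\log Q\le\gamma_2^\alpha(\mathrm{GT}_Q)\le\gamma_2(\mathrm{GT}_Q)\le\lceil\log Q\rceil.$$

*Proof.* Encode the types, in order, as binary strings of length $L=\lceil\log Q\rceil$. Use one coordinate for each nonempty string of length at most $L$. Let $u_a$ be the indicator of the $L$ nonempty prefixes of $a$.

To define $v_b$, take each nonempty prefix of $b$ and flip its last bit. At the resulting coordinate put $+1$ if the original bit was 0, and $-1$ otherwise. Both vectors have squared norm $L$. Only the first position where $a$ and $b$ differ contributes to $\langle u_a,v_b\rangle$, and it contributes $\operatorname{sgn}(a-b)$.

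For the lower bound, let $W(a,b)=1/(a-b)$ for $a\ne b$, with zero diagonal. Hilbert's inequality gives $\|W\|\le\pi$. By Cauchy–Schwarz, $\langle W,M\rangle\le\pi Q\,\gamma_2(M)$ for every $M$. If $M$ satisfies (1), then
$$\langle W,M\rangle\ge\sum_{a\ne b}\frac1{|a-b|}=2Q\sum_{s=2}^Q\frac1s\ge Q\log Q.$$
The last step uses $(s/(s-1))^s\le4$. □

*Proof of Theorem 1.* For part 1, apply Proposition 7(1) with $\alpha=1$ and $\Gamma=\lceil\log Q\rceil$. For part 2, apply Theorem 2(2) with $\alpha=7/\nu$, and use Lemma 15. □

We next consider online algorithms. Once its coins and the history are fixed, a gambler has a *prediction table* $H^t$, which lists the bet she would place on each possible game in round $t$. We count a tie in a tiered ranking as payoff $1/2$.

**Proposition 16.** *There is an absolute constant $c'>0$ such that the following holds for every fixed $Q$ and $1\le d\le c'\log^2Q$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient gambler whose tables always have VC dimension at most $d$ has expected regret at most $T/5$ against $Q$-tier rankings at a polynomial horizon $T=T(n)$.*

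*In particular, unless $\mathsf{NP}=\mathsf{RP}$, the tables of every efficient no-regret gambler have unbounded VC dimension.*

*Proof.* Apply Proposition 8 to $\mathrm{GT}_Q$ with $\alpha=70$. By Lemma 15, we can choose $c'$ so that its bound on the advantage is at most $1/5$. Run the gambler on $T$ independent samples from $D$.

If the formula is satisfiable, her expected average payoff is at least $0.9-0.2=0.7$. Otherwise it is at most $0.6$, because $H^t$ is independent of the sample in round $t$. Repeated runs distinguish the two cases. So $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$.

Breaking ties at random shows that the best full ranking does at least as well as any tiered ranking. The last assertion follows by choosing $Q$ large in terms of $d$. □

### 5.1 Batch Learning of Halfspaces

The game $(i,j)$ corresponds to the example $e_i-e_j$, and rankings correspond to the halfspaces in $\mathsf{HHS}_2$. Taking $Q$ large in Proposition 8 strengthens [KS11, Proposition 11] as follows. For every $\epsilon>0$ and $d$, it is NP-hard to find a hypothesis whose table has VC dimension at most $d$ and whose error is at most $1/2-\epsilon$, even when a halfspace has error at most $\epsilon$.

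This covers every threshold or ReLU network of fixed size applied to learned vectors for the two players, since such networks have bounded VC dimension [GJ95]. It also covers any Boolean function of the verdicts of $k$ rankings. The columns of such a predictor have at most $(m+1)^k$ restrictions to $m$ rows, so its VC dimension is $O(k\log(k+1))$. Constant advantage against $Q$ tiers therefore needs $\Omega(\log^2Q/\log\log Q)$ rankings.

In the other direction, Proposition 7(2) gives excess error $\epsilon$ in dimension $O(\log^2Q/\epsilon^2)$. So the hardness cannot be extended beyond dimension of order $\log^2Q$, even for agnostic learning to a fixed accuracy.

Two questions remain. Our reduction treats $Q$ and $d$ as constants, so for unrestricted rankings we show only that the necessary dimension is unbounded and at most $O(\log^2n)$. We have also not determined the best dependence on the noise rate $\nu$.

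## References

[Abe10] J. Abernethy. Can we learn to gamble efficiently? In *COLT*, 2010.

[Ass83] P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.

[AV06] R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.

[CH25] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

[CMM07] M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. In *FOCS*, 2007.

[FGRW12] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.

[FSSS03] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

[GJ95] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

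[GMR08] V. Guruswami, R. Manokaran, and P. Raghavendra. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In *FOCS*, 2008.

[GW95] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[HKS12] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

[HMRW14] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

[HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[JKS08] T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 2008.

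[Kho02] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[KhS11] S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *J. Comput. Syst. Sci.*, 2011.

[KKMO07] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[KNMS08] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. In *COLT*, 2008.

[KNR99] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[KS11] V. Kanade and T. Steinke. Learning hurdles for sleeping experts. ECCC Report No. 115, 2011.

[LS09] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

[MOO10] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. Math.*, 2010.

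[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Ope26] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Rounding to Low Dimension

*Proof of Proposition 7(1).* Solve, to within $0.01$, the semidefinite program
$$\text{minimize }\ \mathbb E_D\big(1-y\langle u_i,v_j\rangle\big)^+\quad\text{subject to }\ \|u_i\|^2=\|v_j\|^2=\Gamma.$$
To bound its value, factor an optimal matrix in (1), pad the vectors in orthogonal directions, and give each player the vectors of her type. The loss is zero when the $F$-model outputs $y$, and at most $2\alpha$ otherwise. The latter event has probability at most twice the error. So the optimum is at most $0.04$, and our solution has value at most $0.05$.

Let $r$ be the largest odd integer at most $d$. For independent standard Gaussian vectors $G_s$, output
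$$H(i,j)=\operatorname{sgn}\sum_{s=1}^r\operatorname{sgn}\langle G_s,u_i\rangle\operatorname{sgn}\langle G_s,v_j\rangle.$$
This has sign-rank at most $r$.

Let $m(s)$ be the expected majority of $r$ independent signs of mean $s$. It is an odd function, and
$$m'(s)=r\,2^{1-r}\binom{r-1}{(r-1)/2}(1-s^2)^{(r-1)/2}.$$
Thus $m$ is increasing and concave on $[0,1]$, and $m'(s)=\Omega(\sqrt r)$ for $0\le s\le1/\sqrt r$. It follows that $\Phi:=m(1/\Gamma)=\Omega(\min\{1,\sqrt d/\Gamma\})$.

For a given triple $(i,j,y)$, put $t=y\langle u_i,v_j\rangle$. The random hyperplane formula gives
$$\mathbb E[yH(i,j)]=m\big(\tfrac2\pi\arcsin(t/\Gamma)\big).$$
We use concavity and the bounds $\frac2\pi s\le\frac2\pi\arcsin s\le s$ on $[0,1]$. The displayed quantity is

- at least $\Phi/\pi$ when $t\ge1/2$;
- nonnegative when $0\le t<1/2$;
- at least $-\max\{1,|t|\}\Phi\ge-(1-t)\Phi$ when $t<0$.

Since $\mathbb E_D(1-t)^+\le0.05$, we have $\Pr_D[t\ge1/2]\ge0.9$. The expected advantage is at least $(0.9/\pi-0.05)\Phi\ge\Phi/5$. □

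*Proof of Proposition 7(2).* Maximize $\mathrm{adv}_D(M)$, to within $\epsilon$, over matrices $M(i,j)=\langle u_i,v_j\rangle$ with $\|u_i\|^2,\|v_j\|^2\le\Gamma$ and $|M(i,j)|\le1$. Every $F$-model is feasible.

Put $r=\lceil2\Gamma^2/\epsilon^2\rceil$ and
$$\hat M(i,j)=\frac1r\sum_{s=1}^r\langle G_s,u_i\rangle\langle G_s,v_j\rangle.$$
Each entry has mean $M(i,j)$ and variance at most $2\Gamma^2/r\le\epsilon^2$.

Output $H(i,j)=\operatorname{sgn}(\hat M(i,j)-\theta)$ for a single uniform $\theta\in[-1,1]$. Its sign-rank is at most $r+1$. Averaging over $\theta$ gives $\hat M(i,j)$ clipped to $[-1,1]$, and clipping cannot increase the distance to $M(i,j)$. The expected advantage is therefore at least that of the best $F$-model minus $2\epsilon$. □

## B The Two Distributions

*Proof of Lemma 9.* Matrix norms $\|\cdot\|_1$ in this proof are entrywise. Put $\epsilon=2/\Gamma$. Since $\Gamma\ge6\alpha^2$, we have $3\epsilon\le\eta$.

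**Separation.** The ball $\{M:\gamma_2(M)\le\Gamma/2\}$ and the box (1) are disjoint compact convex sets. Let $W$ separate them, with larger values on the box, and normalize it so that $\|W\|_1=1$. Let $\omega$ be the sum of $|W(a,b)|$ over the entries where $\operatorname{sgn}W\ne F$. The minimum of $\langle W,M\rangle$ over the box is $1-\omega-\alpha\omega$, so
$$0\le\frac\Gamma2\max_{\gamma_2(M)\le1}\langle W,M\rangle<1-\omega-\alpha\omega.$$
Hence $\omega\le\eta$, and the maximum is at most $\epsilon$.

**Weights.** This maximum is the value of a strictly feasible semidefinite program. By duality there are $r_a,c_b\ge0$ with $\sum_ar_a+\sum_bc_b\le2\epsilon$ and
$$2f^{\mathsf T}Wg\le\sum_ar_af(a)^2+\sum_bc_bg(b)^2\qquad\text{for all }f,g.$$
Neither $r$ nor $c$ is zero, since $W\ne0$. Normalize them to probability vectors $\hat p,\hat q$. Replace $(f,g)$ by $(\pm tf,g/t)$ and optimize over $t>0$. Since $\sqrt{\sum_a r_a\sum_b c_b}\le\epsilon$, we get
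$$|f^{\mathsf T}Wg|\le\epsilon\|f\|_{L^2(\hat p)}\|g\|_{L^2(\hat q)}.\tag{6}$$

**Centering.** Let $W_0=(I-\hat p\mathbf 1^{\mathsf T})W(I-\mathbf 1\hat q^{\mathsf T})$. Its row and column sums vanish. It also satisfies (6), since subtracting the mean of a function does not increase its $L^2$ norm.

Applying (6) to sign vectors shows that $\|W\mathbf 1\|_1$, $\|W^{\mathsf T}\mathbf 1\|_1$ and $|\mathbf 1^{\mathsf T}W\mathbf 1|$ are each at most $\epsilon$. Therefore $\|W-W_0\|_1\le3\epsilon\le\eta$.

**The distributions.** Put $\Sigma=\|W_0\|_1+\eta\ge1$, and define
$$\mu_y(a,b)=\frac{|W_0(a,b)|+yW_0(a,b)+\eta\,\hat p(a)\hat q(b)}{\Sigma}.$$
These are probability distributions. Their marginals $p,q$ do not depend on $y$, because the row and column sums of $W_0$ vanish.

For (a), note that $t\mapsto|t|\cdot\mathbb I(\operatorname{sgn}t\ne F(a,b))$ is 1-Lipschitz. Hence
$$\Pr[F(a,b)\ne y]\le\sum_{\operatorname{sgn}W_0\ne F}|W_0(a,b)|+\eta\le\omega+\|W-W_0\|_1+\eta\le3\eta.$$

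For (b), we have $\mu_+-\mu_-=2W_0/\Sigma$, and entrywise $\hat p\le(\Sigma/\eta)p$ and $\hat q\le(\Sigma/\eta)q$. By (6) for $W_0$, the difference of expectations has absolute value at most $(2\epsilon/\eta)\|f\|_{L^2(p)}\|g\|_{L^2(q)}$. Finally, $\epsilon/\eta=\delta$. □
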